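# Extrapolation Alone Can Bring the Proximal DCA to D-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal difference-of-convex algorithm with extrapolation when the subtracted function is a finite maximum and one active piece is linearized per iteration. The known guarantee for this method is weak d-stationarity. We show that sufficient extrapolation makes the limit d-stationary, without ε-active sets or random steps. For a strongly convex quadratic minus a polyhedral function, a constant momentum achieves this for all polyhedral terms and all starting points if and only if it exceeds Nesterov's value $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The FISTA weights achieve it without tuning. The guarantee extends to polyhedral regularizers and constraints under strict complementarity, which cannot be dropped. For smooth nonquadratic data with nondegenerate stationary pieces, it holds from almost every start under a second spectral condition, which is also sharp.

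**Keywords** Difference-of-convex programming · d-stationarity · extrapolation · linear convergence

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

Many sparse estimation models lead to the difference-of-convex (DC) program

$$\min_{x\in\mathbb R^n}\ F(x)=H_s(x)+H_n(x)-G(x),\qquad G(x)=\max_{1\le i\le m}g_i(x).\tag{1}$$

Write $H=H_s+H_n$ and $F_i=H-g_i$, and set

$$\mathcal M(x)=\{i:g_i(x)=G(x)\},\qquad \Omega^{(i)}=\{x:\nabla g_i(x)\in\partial H(x)\}.$$

We use the framework of Tao and Li [21], with strong convexity made optional.

**Assumption 1** *$H_n$ is proper, closed and convex. The functions $H_s$ and $g_i$ are convex on $\mathbb R^n$ with Lipschitz gradients, and $L>0$ is a Lipschitz constant of $\nabla H_s$, not necessarily the smallest. The sublevel sets of $F$ are bounded.*

Let $\mathcal T^{(i)}(x)=\operatorname{Prox}_{H_n/L}\big(x-(\nabla H_s(x)-\nabla g_i(x))/L\big)$. The piecewise error bound and isocost conditions are as follows.

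**Assumption 2** *Whenever $\Omega^{(i)}\neq\emptyset$:*

*(a) on each sublevel set of $F$ there is $\tau>0$ such that $\operatorname{dist}(x,\Omega^{(i)})\le\tau\|x-\mathcal T^{(i)}(x)\|$ whenever the right side is small enough;*

*(b) points of $\Omega^{(i)}$ with different values of $F_i$ are at least a fixed positive distance apart.*

The algorithm sPDCA$_e$ [21], a specialization of the method in [22], starts from $x^{-1}=x^0\in\operatorname{dom}F$ and iterates

$$\begin{cases}z^k=x^k+\beta_k(x^k-x^{k-1}),\qquad i_k\in\mathcal M(x^k),\\[2pt] x^{k+1}=\operatorname*{argmin}_x\Big\{H_n(x)+\langle\nabla H_s(z^k)-\nabla g_{i_k}(x^k),x\rangle+\frac L2\|x-z^k\|^2\Big\}.\end{cases}\tag{2}$$

Throughout, we require

$$0\le\beta_k\le1,\quad\text{and either }\sup_k\beta_k<1\text{ or one of }H_n,\ H_s\text{ is strongly convex.}\tag{3}$$

Tao and Li prove linear convergence to a weak d-stationary point, which is stationary for *some* active piece. D-stationarity requires this of *every* active piece.

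Existing methods obtain the stronger property through an additional device. Pang, Razaviyayn and Alvarado [16] solve a subproblem for each ε-active piece, and this approach is developed in [4, 9, 11, 21]. Other methods make random choices throughout the run [5, 7, 13, 16], poll a positive spanning set [1], or evaluate the proximal map of the whole nonconvex regularizer [12]. For polyhedral $G$, one can also minimize a piece exactly at each iteration [17].

De Oliveira and Tcheou [3] proposed inertia as a way to avoid critical points that are not d-stationary. They observed the effect numerically, while their convergence theorem gives criticality. This leads to the question: *for which parameters does the extrapolation already present in (2) guarantee a d-stationary limit?*

The example $F(x)=\frac12x^2-\max\{0,-x\}$ of [16] shows the mechanism. Take $H_n=0$, $L=2$ and $x^0=1$. Without extrapolation, $x^k=2^{-k}$ tends to $0$, which is not d-stationary. With $\beta_k\equiv\frac12$, the iterates are $1,\frac12,\frac18,-\frac1{32}$. They overshoot the origin and activate the missing piece.

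We prove that such overshooting detects every piece active at the limit, in any dimension.

- For quadratic $H_s$ and polyhedral nonsmooth terms, we find the exact range of curvatures for which this happens from **every** starting point (Theorems 3.1 and 3.2).
- For smooth data with curved pieces, it happens from **almost every** start if, in addition, the decay rates of the modes are close enough (Theorem 4.1).
- The second condition is sharp. On the class where we show this, it rules out an accelerated rate (Theorem 4.2), whereas in the first setting acceleration and d-stationarity come together.

To our knowledge, these are the first results in which d-stationarity is obtained from extrapolation. They need more structure than the methods above, but they concern iteration (2) itself, with one subproblem per step. The oscillation of momentum methods is well known, usually as a drawback [10, 14].

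Section 2 collects preliminary facts, and Sections 3 and 4 treat the two settings. Section 5 examines their hypotheses, Section 6 gives applications, and Section 7 concludes.

## 2 Preliminary

**Definition 2.1** [16] A point $x$ is *weak d-stationary* if $x\in\Omega^{(i)}$ for some $i\in\mathcal M(x)$, and *d-stationary* if this holds for all $i\in\mathcal M(x)$.

We call a point *spurious* if it is weak d-stationary but not d-stationary. When all $F_i$ are convex, d-stationary points are exactly the local minimizers of $F=\min_iF_i$.

An index is *recurrent* if it equals $i_k$ for infinitely many $k$. Iteration (2) leaves ties unresolved. The *cyclic rule* takes as $i_k$ the first member of $\mathcal M(x^k)$ after $i_{k-1}$ in the cyclic order of $1,\dots,m$. Under this rule, an index that is active for all large $k$ is recurrent.

The next proposition adapts [21, Theorem 3.2] and its proof to the parameter range (3).

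**Proposition 2.1** *Under Assumptions 1 and 2, and for any $x^{-1}$, the sequence $\{x^k\}$ converges R-linearly to a point $x^\infty$. Every recurrent index $i$ satisfies $i\in\mathcal M(x^\infty)$ and $x^\infty\in\Omega^{(i)}$.*

*Proof* Let $\sigma_n,\sigma_s\ge0$ be the convexity moduli of $H_n,H_s$, and let $\hat L$ be a common Lipschitz constant of the $\nabla g_i$. Up to a constant, the objective in (2) is an $(L+\sigma_n)$-strongly convex majorant of $F_{i_k}$. Hence, for all $x$,

$$F(x^{k+1})+\tfrac{L+\sigma_n}2\|x-x^{k+1}\|^2\le F_{i_k}(x)+\tfrac{L-\sigma_s}2\|x-z^k\|^2+\tfrac{\hat L}2\|x-x^k\|^2.\tag{4}$$

Put $d_k=\|x^k-x^{k-1}\|$ and $E_k=F(x^k)+\frac{L+\sigma_n}2d_k^2$. Taking $x=x^k$ and using (3) gives $E_k-E_{k+1}\ge\delta d_k^2$ for some $\delta>0$. So $\{x^k\}$ is bounded, $d_k\to0$, and $E_k$ and $F(x^k)$ have a common limit $F^*$.

Nonexpansiveness of the proximal map gives $\|x^k-\mathcal T^{(i_k)}(x^k)\|\le d_{k+1}+2d_k$. Thus, for recurrent $i$, every cluster point of the subsequence with $i_k=i$ lies in $\Omega^{(i)}$ and has $i$ active.

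For large $k$, let $\bar x^k$ be a point of $\Omega^{(i_k)}$ nearest to $x^k$. Assumption 2(a) gives $\|x^k-\bar x^k\|=O(d_k+d_{k+1})$. Stationarity of $\bar x^k$ and convexity of $H$ give

$$F_{i_k}(\bar x^k)\le F(x^k)+\tfrac{\hat L}2\|x^k-\bar x^k\|^2\to F^*.$$

By Assumption 2(b), the left side takes finitely many values, so it is eventually at most $F^*$. Now (4) with $x=\bar x^k$ yields

$$E_{k+2}-F^*\le E_{k+1}-F^*\le C(d_k^2+d_{k+1}^2)\le (C/\delta)(E_k-E_{k+2}).$$

Therefore $E_k-F^*$ and $d_k$ decay geometrically, and the assertions follow. □

The following two lemmas are forms of the classical fact that a linear recurrence without positive characteristic roots oscillates; see [8].

**Lemma 2.1** *Let $\zeta_j=\rho_je^{\mathrm i\omega_j}$ be finitely many numbers, possibly repeated, with $\rho_j>0$ and $0<\omega_j<\pi$. Put $N=\sum_j\lceil\pi/\omega_j\rceil$. Then $\prod_j(\zeta-\zeta_j)(\zeta-\bar\zeta_j)$ divides a polynomial $\sum_{l=0}^Nc_l\zeta^l$ with $c_l\ge0$, $c_0>0$ and $\sum_lc_l=1$.*

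*Proof* For one number $\rho e^{\mathrm i\omega}$ and $r=\lceil\pi/\omega\rceil$, the real polynomial

$$\sin((r-1)\omega)-\sin(r\omega)\,(\zeta/\rho)+\sin\omega\,(\zeta/\rho)^r$$

vanishes at $\rho e^{\pm\mathrm i\omega}$. Since $0<(r-1)\omega<\pi\le r\omega<2\pi$, its coefficients are nonnegative and its constant term is positive. Multiply these polynomials and normalize. □

**Lemma 2.2** *Let a real sequence $\{\gamma_k\}_{k\ge0}$ satisfy a linear recurrence with constant real coefficients, whose characteristic roots are nonreal and have modulus greater than $\theta>0$. If $\gamma_k\ge-C\theta^k$ for all $k$, then $\gamma_k\equiv0$.*

*Proof* Lemma 2.1 gives $c_0\gamma_k=-\sum_{l\ge1}c_l\gamma_{k+l}$, so $|\gamma_k|=O(\theta^k)$. The initial values are obtained from the values at time $k$ by the $k$th power of the inverse companion matrix. Its spectral radius is less than $1/\theta$, so the initial values vanish. □

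## 3 Convergence to a D-stationary Point from Every Start

In this section,

$$H_s=\tfrac12\langle x,Qx\rangle-\langle q,x\rangle,\quad H_n=h+\tfrac\sigma2\|x\|^2,\quad g_i=\langle a_i,x\rangle+\alpha_i+\tfrac\sigma2\|x\|^2,\tag{5}$$

where $0\preceq Q\preceq LI$, $\sigma\ge0$, and $h$ is proper, convex and polyhedral. The residual $x-\mathcal T^{(i)}(x)$ is piecewise affine, so Assumption 2(a) follows from the local upper Lipschitz continuity of polyhedral multifunctions [18]. Assumption 2(b) holds because each $F_i$ is convex.

For $\beta\in(0,1]$, define

$$\chi_t(\zeta)=(L+\sigma)\zeta^2-\big((1+\beta)(L-t)+\sigma\big)\zeta+\beta(L-t),$$

$$W=\{t\in[0,L]:\chi_t\text{ has no positive root}\}.$$

**Lemma 3.1** *If $\sigma=0$, then*

$$W=\Big(L\big(\tfrac{1-\beta}{1+\beta}\big)^2,\ L\Big].$$

*If $\sigma>0$, then $W$ is empty for $\beta\le\sigma/L$, and otherwise $W=(t_-,t_+)$ with*

$$t_\pm=L-\bigg(\frac{\sqrt{\beta(L+\sigma)}\mp\sqrt{\beta L-\sigma}}{1+\beta}\bigg)^2.$$

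*For $t\in W$, the roots of $\chi_t$ are nonreal numbers $\rho(t)e^{\pm\mathrm i\omega(t)}$ with $\rho(t)^2=\beta(L-t)/(L+\sigma)$ and $0<\omega(t)<\pi$. The only exception is $\sigma=0$, $t=L$, where both roots vanish.*

*Proof* The roots have nonnegative sum and product. If they are real, one is therefore positive, except in the stated case. With $s=\sqrt{L-t}$, they are nonreal exactly when

$$(1+\beta)s^2-2\sqrt{\beta(L+\sigma)}\,s+\sigma<0.$$

Solving this inequality gives the formulas. All its solutions have $t>0$, because $\chi_t(1)=t$. □

When $0<\sigma<L$, the range $\beta<\sqrt{\sigma/L}$ used in [21] thus contains values for which $W\ne\emptyset$.

For a nonempty value $D$ of $\partial h$, let $T=(D-D)^\perp$, let $\Pi$ be the orthogonal projector onto $T$, and put $Q_D=\Pi Q|_T$. The vector $\Pi\xi$ is the same for all $\xi\in D$, and we denote it by $\xi_D$. For the $\ell_1$ norm, $D$ corresponds to a sign pattern and $Q_D$ is the principal submatrix on its support.

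**Lemma 3.2** *Suppose that $\partial h$ equals $D$ at $x^{k-1},x^k,x^{k+1}$, and that $\hat x\in x^k+T$ satisfies*

$$\Pi(q+a_{i_k}-Q\hat x)=\xi_D.\tag{6}$$

*Then the three errors $e^l=x^l-\hat x$ lie in $T$, and*

$$(L+\sigma)e^{k+1}=\sigma e^k+(LI-Q_D)\big((1+\beta_k)e^k-\beta_ke^{k-1}\big).\tag{7}$$

*Proof* If $\partial h(x)=\partial h(y)=D$, then $\langle\xi,x-y\rangle=h(x)-h(y)$ for all $\xi\in D$. Hence $x-y\in T$. The optimality condition for (2) is

$$\xi^{k+1}:=\sigma x^k+(LI-Q)z^k+q+a_{i_k}-(L+\sigma)x^{k+1}\in\partial h(x^{k+1}).\tag{8}$$

Apply $\Pi$ and subtract (6). □

We can now prove the main result of this section. Its hypothesis on $\partial h(x^k)$ is automatic for $h=0$. In general it follows from strict complementarity (Proposition 5.1).

**Theorem 3.1** *Let the data (5) satisfy Assumption 1, and let $\beta_k\to\beta\in(0,1]$. Suppose that $\partial h(x^k)=D$ for all large $k$ and that the eigenvalues of $Q_D$ lie in $W$. Then*

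*(i) $\mathcal M(x^k)=\mathcal M(x^\infty)$ for all large $k$;*

*(ii) under the cyclic rule, $\{x^k\}$ converges R-linearly to a d-stationary point.*

*Proof* (i) Continuity gives $\mathcal M(x^k)\subseteq\mathcal M(x^\infty)$ for large $k$. For the reverse inclusion, discard finitely many iterations so that all $i_k$ are recurrent and $\partial h(x^k)=D$.

Passing to the limit in (8) along each recurrent index shows that $\hat x=x^\infty$ satisfies (6). Thus (7) holds, and $\Pi a_{i_k}$ does not depend on $k$.

Fix $j\in\mathcal M(x^\infty)$ and put $v=\Pi(a_{i_k}-a_j)$. Both $i_k$ and $j$ are active at $x^\infty$, so

$$0\le G(x^k)-g_j(x^k)=\langle v,e^k\rangle=\sum_t\gamma_t^k.\tag{9}$$

Here $t$ ranges over the distinct eigenvalues of $Q_D$, and $\gamma_t^k=\langle v,\Pi_te^k\rangle$ with $\Pi_t$ the spectral projector. Each $\gamma_t^k$ satisfies (7) with $t$ in place of $Q_D$. If $\sigma=0$, the term with $t=L$ vanishes after one step, and we omit it.

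Let $\Gamma^k=(\gamma_t^k,\gamma_t^{k+1})_t$, and suppose that $\Gamma^k\ne0$ for all large $k$. Choose a subsequence along which $\Gamma^k/\|\Gamma^k\|$ converges. Since $\beta_k\to\beta$, the limits

$$\tilde\gamma_t^{\,l}=\lim\gamma_t^{k+l}/\|\Gamma^k\|$$

exist along this subsequence for every $l\ge0$. They satisfy the recurrence with characteristic polynomial $\chi_t$.

By (9), $\sum_t\tilde\gamma_t^{\,l}\ge0$ for all $l$, so this sum vanishes identically by Lemma 2.2. Distinct eigenvalues give roots of distinct moduli, and geometric sequences with distinct ratios are linearly independent. Hence every $\tilde\gamma_t$ vanishes, contradicting the normalization.

Therefore $\Gamma^k=0$ at some large $k$, and by (7) at all later ones. By (9), $j\in\mathcal M(x^k)$ from then on.

(ii) By (i), every member of $\mathcal M(x^\infty)$ is recurrent. Apply Proposition 2.1. □

The set $W$ cannot be enlarged.

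**Theorem 3.2** *Let $h=0$, $Q\succ0$ and $\beta_k\equiv\beta\in(0,1]$, and use the cyclic rule. The following are equivalent:*

*(i) for every $q$, every finite family $(a_i,\alpha_i)$ and every $x^0$, the limit is d-stationary;*

*(ii) all eigenvalues of $Q$ lie in $W$.*

*For $\sigma=0$ and $\kappa=L/\lambda_{\min}(Q)$, condition (ii) reads*

$$\beta>\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof* Theorem 3.1 gives (ii)⇒(i). Conversely, let $Qv=tv$ with $v\ne0$ and $t\notin W$. The roots of $\chi_t$ satisfy $0\le\zeta_2\le\zeta_1$ and $\zeta_1>0$. Their product is less than one, so $\zeta_2<1$.

Take $q=0$ and the two affine functions $0$ and $-\langle v,x\rangle$. As long as $y_k=\langle v,x^k\rangle$ is positive, only the first is active, and

$$y_{k+1}-\zeta_2y_k=\zeta_1(y_k-\zeta_2y_{k-1}).$$

By induction, $y_k>0$ for all $k$ provided that

$$y_0>0,\qquad y_0>\zeta_2y_{-1}.\tag{10}$$

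This holds whenever $x^{-1}=x^0$ and $\langle v,x^0\rangle>0$. The limit then lies in $\Omega^{(1)}=\{0\}$. It is spurious, because the second piece is active there and $\nabla F_2(0)=v$. The last assertion follows from Lemma 3.1. □

For constant momentum there is also a statement in finite time, with a bound that does not depend on the distance to the limit.

**Proposition 3.1** *Let $\beta_k\equiv\beta$, and let the eigenvalues of $Q_D$ lie in $W$. Put $N=\sum_t\lceil\pi/\omega(t)\rceil$, summed over the distinct eigenvalues $t<L$. Suppose that $i_k=i$ and $\partial h(x^k)=D$ for $K-3\le k\le K+N+1$.*

*Then, with the weights of Lemma 2.1, the point $\hat x=\sum_{l=0}^Nc_lx^{K+l}$ minimizes $F_i$, has $i$ active, and satisfies*

$$G(\hat x)-g_j(\hat x)\ge c_0\big(G(x^K)-g_j(x^K)\big)\qquad\text{for all }j.$$

*In particular, $\hat x$ is d-stationary if $\mathcal M(x^K)=\{i\}$.*

*Proof* Since $0\notin W$, equation (6) has a unique solution in $x^K+T$. Define $e^k$ relative to this solution. By Lemma 3.2, on the range $K-1\le k\le K+N+1$ the error is a combination of the sequences $(\rho(t)e^{\pm\mathrm i\omega(t)})^k$. Hence

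$$\sum_lc_le^{k+l}=0\qquad\text{for }k=K-1,\ K,\ K+1.$$

The solution of (6) is therefore $\hat x$. Averaging (8) with the same weights gives $q+a_i-Q\hat x\in D$. Each set $\{x:\xi\in\partial h(x)\}$ is convex, so $D\subseteq\partial h(\hat x)$. Thus $\hat x$ minimizes $F_i$.

Finally, $g_i-g_j$ is affine and nonnegative at every $x^{K+l}$. Averaging proves the remaining claims. □

**Remark 3.1** Let $\sigma=0$, $Q_D\succeq(L/\kappa)I$ with $\kappa\ge1$, and $\beta=(2\sqrt\kappa-1)/(2\sqrt\kappa+1)$. Then

$$\rho(t)\le\sqrt\beta\le1-\frac1{3\sqrt\kappa},\qquad \sin^2\omega(t)=\frac{t/L-1/(4\kappa)}{1-1/(4\kappa)}\ge\frac3{4\kappa}.$$

So Theorem 3.1 holds with an accelerated asymptotic rate, and $N\le5\sqrt\kappa\,\dim T$.

## 4 Convergence to a D-stationary Point from Almost Every Start

We now allow nonquadratic data and curved boundaries between the pieces. An orbit can then approach a boundary tangentially, so exceptional starts must be expected. Let $\beta_k\equiv\beta\in(0,1]$.

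**Assumption 3** *The functions $H_n,H_s,g_i$ are $C^2$ on $\mathbb R^n$ with locally Lipschitz Hessians, and $\nabla^2H_s\prec LI$ everywhere. At each spurious point, exactly one active piece is stationary.*

A step with piece $i$ defines a map $\Phi_i(x^k,x^{k-1})=(x^{k+1},x^k)$ through

$$\nabla H_n(x^{k+1})+Lx^{k+1}=Lz^k-\nabla H_s(z^k)+\nabla g_i(x^k).$$

The derivative of $\Phi_i$ is locally Lipschitz. It is nonsingular, because

$$\partial x^{k+1}/\partial x^{k-1}=-\beta\big(LI+\nabla^2H_n(x^{k+1})\big)^{-1}\big(LI-\nabla^2H_s(z^k)\big).$$

Consequently, preimages of null sets under $\Phi_i$ are null.

Let $\bar x$ be spurious, with stationary active piece $i$. Its *characteristic roots* are the eigenvalues of $D\Phi_i(\bar x,\bar x)$. They are the numbers $\zeta$ for which

$$\zeta^2(LI+\nabla^2H_n)-\zeta\big((1+\beta)(LI-\nabla^2H_s)+\nabla^2g_i\big)+\beta(LI-\nabla^2H_s)\tag{11}$$

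is singular, with all Hessians evaluated at $\bar x$. Let $\rho_{\min}$ and $\rho_{\max}$ be their smallest and largest moduli. We use two conditions:

**(O)** no characteristic root is real;

**(B)** $\rho_{\max}^2<\rho_{\min}$.

Condition (O) produces the overshoot, and (B) keeps second-order terms from hiding it. The proof below uses the classical linearization of a contraction by a limit of iterates [20].

**Lemma 4.1** *Let Assumptions 1–3 hold, and let $\bar x$ be a spurious point satisfying (O) and (B). There are a vector $a\ne0$ and a $C^1$ diffeomorphism $\Xi$, defined near $(\bar x,\bar x)$, such that every run converging to $\bar x$ satisfies*

$$\Xi(x^k,x^{k-1})\in a^\perp\times a^\perp\qquad\text{for all large }k.$$

*Proof* Translate $\bar x$ to the origin, and write $\Phi=\Phi_i$ and $J=D\Phi(0)$. Choose $r>\rho_{\max}$ and $s<\rho_{\min}$ with $r^2<s$. Then $r<1$. In a suitable norm, there is a ball $U$ about the origin on which

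$$\|D\Phi(u)\|\le r,\qquad \|D\Phi(u)-J\|\le C\|u\|.$$

The maps $\Xi_k=J^{-k}\Phi^k$ satisfy, on $U$,

$$D\Xi_{k+1}(u)-D\Xi_k(u)=J^{-k-1}\big(D\Phi(\Phi^k(u))-J\big)D\Phi^k(u)=O\big(\|u\|(r^2/s)^k\big).$$

They therefore converge in $C^1$ to a map $\Xi$ with

$$\Xi\circ\Phi=J\,\Xi,\qquad D\Xi(0)=I,\qquad \Xi(u)=u+O(\|u\|^2).\tag{12}$$

Shrink $U$ so that $\Xi$ is a diffeomorphism. Since the origin is spurious, some $j\in\mathcal M(0)$ has $a:=\nabla g_i(0)-\nabla g_j(0)\ne0$.

Consider a run with $u^k=(x^k,x^{k-1})\to0$. By Proposition 2.1 and Assumption 3, $i$ is its only recurrent index. For every large $K$, (12) gives $u^{K+k}=J^k\Xi(u^K)+O(r^{2k})$. Hence

$$0\le g_i(x^{K+k})-g_j(x^{K+k})=\gamma_k+O(r^{2k}),\qquad \gamma_k=\big\langle(a,0),J^k\Xi(u^K)\big\rangle.$$

By the Cayley–Hamilton theorem and Lemma 2.2 with $\theta=r^2$, we get $\gamma_k\equiv0$. The two blocks of $\Xi(u^{K+1})=J\,\Xi(u^K)$ have inner products $\gamma_1$ and $\gamma_0$ with $a$, which proves the claim. □

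**Theorem 4.1** *Let Assumptions 1–3 hold, with any rule for ties.*

*(i) Suppose that each spurious point satisfies either both (O) and (B), or $\rho_{\max}>1$. Then, for almost every pair $(x^0,x^{-1})$, the sequence $\{x^k\}$ converges R-linearly to a d-stationary point.*

*(ii) Suppose that $\nabla^2H_s$ and $\nabla^2H_n$ are constant multiples of $I$, and that each spurious point satisfies (O). Then the same holds for almost every $x^0$ with the standard initialization $x^{-1}=x^0$.*

*Proof* By Proposition 2.1, it suffices to exclude spurious limits.

(i) At $\zeta=1$, the matrix (11) equals $\nabla^2F_i(\bar x)$. Points satisfying (O) are thus isolated in $\Omega^{(i)}$, so there are countably many. By Lemma 4.1, each point satisfying (O) and (B) has an associated null set that every run converging to it must enter.

If $\rho_{\max}>1$, we argue as for saddle points in [15]. By the center-stable manifold theorem [19, Theorem III.7], the fixed point has an open neighborhood such that the $\Phi_i$-orbits staying in it lie in a submanifold of positive codimension. For each $i$, countably many of these neighborhoods cover all such fixed points.

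Every run with a spurious limit therefore enters one fixed null set. The preimages of this set under all finite compositions of $\Phi_1,\dots,\Phi_m$ have null union.

(ii) Here every Jacobian has the form

$$D\Phi_l(v,v^-)=(Sv-\eta v^-,\,v),$$

where $S$ is symmetric and $\eta\in(0,1)$ is a constant independent of $l$. Nonreal eigenvalues have modulus $\sqrt\eta$, so (O) implies (B).

Consider the symplectic form

$$\varpi\big((v,v^-),(w,w^-)\big)=\langle v,w^-\rangle-\langle v^-,w\rangle.$$

Substitution shows that each $D\Phi_l$ multiplies $\varpi$ by $\eta$. This is the known conformal symplecticity of the heavy-ball method [6]. Hence $D\Xi=\lim J^{-k}D\Phi^k$ preserves $\varpi$.

Fix a spurious point and a finite sequence of indices $l_1,\dots,l_K$. On the open set where it is defined, let

$$\Theta(x)=\Xi\circ\Phi_{l_K}\circ\dots\circ\Phi_{l_1}(x,x).$$

The form $\varpi$ vanishes on the diagonal. So the range of $D\Theta(x)$ is an $n$-dimensional subspace on which $\varpi$ vanishes.

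Suppose that $\Theta^{-1}(a^\perp\times a^\perp)$ had positive measure. At a density point of this set, the range of $D\Theta$ would lie in $a^\perp\times a^\perp$. But $\varpi$ is nondegenerate on this space of dimension $2n-2$, so it cannot vanish on a subspace of dimension $n$. The set is therefore null. Lemma 4.1 and a countable union finish the proof. □

Both conditions in (i) are exact on a natural class. Fix $\sigma>0$ and $0<\mu<\Lambda<L$. Let $\mathcal P$ consist of the problems satisfying Assumptions 1–3 such that

- $H_n=\frac\sigma2\|x\|^2$ and $\mu I\preceq\nabla^2H_s\preceq\Lambda I$;
- at each spurious point, the stationary active piece has $\nabla^2g_i=\sigma I$.

**Theorem 4.2** *The conclusion of Theorem 4.1(i) holds for every problem in $\mathcal P$ if and only if*

$$[\mu,\Lambda]\subseteq W\qquad\text{and}\qquad\rho(\mu)^2<\rho(\Lambda).\tag{13}$$

*Moreover, (13) implies $\rho(\mu)>1-2\mu/(\Lambda-\mu)$.*

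*Proof* For problems in $\mathcal P$, the characteristic roots are those of $\chi_t$, with $t$ an eigenvalue of $\nabla^2H_s(\bar x)$. Thus (13) gives (O) and (B).

If some $t\in[\mu,\Lambda]$ lies outside $W$, the one-dimensional instance from Theorem 3.2 has a spurious limit on the open set (10).

Suppose instead that $[\mu,\Lambda]\subseteq W$ but $\rho(\Lambda)\le\rho(\mu)^2$. For $x=(y,w)\in\mathbb R^2\times\mathbb R$, take

$$H_s=\tfrac\mu2\|y\|^2+\tfrac\Lambda2w^2,\qquad g_1=H_n,\qquad g_2=H_n+w-\tfrac\sigma4\|y\|^2.$$

Both $F_i$ are strongly convex quadratics, and the origin is the only spurious point. This problem belongs to $\mathcal P$.

While the first piece is used,

$$y^k=\rho(\mu)^k\big(v_1\cos k\omega(\mu)+v_2\sin k\omega(\mu)\big),\qquad |w^k|\le C(|w^0|+|w^{-1}|)\rho(\Lambda)^k.$$

If $y^0,y^{-1}$ are linearly independent, so are $v_1,v_2$. Then $\|y^k\|^2\ge c\,\rho(\mu)^{2k}$, with $c>0$ locally uniform in $(y^0,y^{-1})$. For small $w^0,w^{-1}$ we get $g_2(x^k)<g_1(x^k)$ for all $k$. So an open set of initial pairs leads to the origin.

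Finally, assume (13) and write $\rho=\rho(\mu)$. The second inequality says $\rho^2<(L-\Lambda)/(L-\mu)$. Also $\mu=\chi_\mu(1)\ge(L+\sigma)(1-\rho)^2$. Hence

$$2(1-\rho)>1-\rho^2>\frac{\Lambda-\mu}{L+\sigma}\ge\frac{\Lambda-\mu}{\mu}(1-\rho)^2,$$

and division by $1-\rho$ gives the bound. □

The number $\rho(\mu)$ is the convergence ratio in a direction of curvature $\mu$. So parameters that guarantee d-stationarity on $\mathcal P$ have worst-case ratio $1-O(\mu/\Lambda)$, in contrast with Remark 3.1.

## 5 Verifying the Key Assumptions

The hypothesis of Theorem 3.1 follows from a standard identification argument; compare [10].

**Proposition 5.1** *Let the data (5) satisfy Assumption 1. Suppose that for no $i\in\mathcal M(x^\infty)$ does $q+a_i-Qx^\infty$ lie on the relative boundary of $\partial h(x^\infty)$. Then $\partial h(x^k)=\partial h(x^\infty)$ for all large $k$.*

*Proof* By Proposition 2.1, for recurrent $i$ the vector $q+a_i-Qx^\infty$ lies in $\partial h(x^\infty)$. By hypothesis, it has positive distance from every proper face. For large $k$, polyhedrality makes $\partial h(x^{k+1})$ a face of $\partial h(x^\infty)$. By (8), this face contains $q+a_{i_k}-Qx^\infty+o(1)$, so it is not proper. □

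This strict complementarity condition concerns $h$ and permits arbitrary ties in $G$. Some such condition is needed.

**Example 5.1** Let $h$ be the indicator of $\mathbb R^3_+$, let $G(x)=\max\{0,\ x_3-x_1-x_2\}$, and take

$$\sigma=0,\quad q=0,\quad L=1,\quad\beta_k\equiv\tfrac12,\qquad Q=\frac19\begin{pmatrix}7&1&0\\1&7&0\\0&0&7\end{pmatrix}.$$

Every $Q_D$ has its eigenvalues in $[\frac23,\frac89]\subset W=(\frac19,1]$. With the first piece, $x^{k+1}=[(I-Q)z^k]_+$. From $x^{-1}=x^0=(54,0,0)$ we obtain

$$x^1=(12,0,0),\qquad x^2=x^3=(0,1,0).$$

This is the initial state divided by 54, with the first two coordinates exchanged. The pattern repeats, so the second piece is never active and $x^k\to0$. The origin is spurious, since $F$ has derivative $-1$ in the direction $(0,0,1)$.

In the smooth case, (O) and (B) can be enforced by explicit parameters.

**Proposition 5.2** *Under Assumptions 1 and 3, let $\bar x$ be spurious with stationary active piece $i$.*

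*(i) If $\nabla^2F_i(\bar x)$ has a negative eigenvalue, then $\rho_{\max}>1$.*

*(ii) If $\nabla^2F_i(\bar x)\succeq\mu I\succ0$ and $\nabla^2H(\bar x)\preceq\Lambda I$, then (O) and (B) hold for*

$$L\ge4\Lambda^2/\mu,\qquad\beta=1-\Lambda/L.\tag{14}$$

*Proof* (i) The symmetric matrix (11) has a negative eigenvalue at $\zeta=1$ and is positive definite for large $\zeta$. It is singular in between.

(ii) Let $v\in\mathbb C^n$ be a unit null vector of (11). Let $\nu,s,b\ge0$ be its Rayleigh quotients for $\nabla^2H_n$, $\nabla^2H_s$ and $\nabla^2g_i$. Put $p=L-s$ and $t=\nu+s-b\ge\mu$. Then

$$(L+\nu)\zeta^2-\big((1+\beta)p+b\big)\zeta+\beta p=0.$$

We have $\beta\ge\frac34$, $\beta L\le p\le L$ and $b\le\Lambda$. So the discriminant satisfies

$$\big((1-\beta)p+b\big)^2-4\beta pt\le4\Lambda^2-4\beta^2L\mu<0.$$

This proves (O), and shows that $|\zeta|^2=\beta\big(1-\frac{\nu+s}{L+\nu}\big)\in[\beta^2,\beta)$. Therefore $\rho_{\max}^2<\beta\le\rho_{\min}$. □

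## 6 Applications to Concrete Models

**Example 1** Consider the truncated $\ell_1$ problem tested in [21]:

$$\min_x\ \tfrac12\|Ax-b\|^2+\lambda\Big(\|x\|_1-\sum_{j=1}^p|x_{[j]}|\Big).$$

Here $x_{[j]}$ is the $j$th largest entry in magnitude, and we assume that $A$ has full column rank. Take $h=\lambda\|\cdot\|_1$, $\sigma=0$ and $L\ge\|A\|^2$. Use the cyclic rule and the FISTA weights [2] without restart.

Then $\beta_k\to1$, so $W=(0,L]$ contains the eigenvalues of every $Q_D$. By Proposition 2.1 and Theorem 3.1, the iterates converge R-linearly for every $b$, $\lambda>0$, $p$ and $x^0$. The limit is a local minimizer unless their sign pattern changes infinitely often.

By Proposition 5.1, that exception does not occur if $x^\infty$ has at least $p$ nonzero entries and

$$|A_j^\top(Ax^\infty-b)|<\lambda\qquad\text{whenever }x_j^\infty=0.$$

In particular, a spurious point with these two properties is not the limit from any starting point.

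**Example 2** Let $F=f-\max_i(\langle a_i,x\rangle+\alpha_i)$, with distinct affine functions. Suppose that $\nabla^2f$ is locally Lipschitz and $0\prec\mu I\preceq\nabla^2f\preceq\Lambda I$, as for the ridge-regularized logistic loss. Take

$$H_s=0,\qquad H_n=\tfrac\Lambda2\|x\|^2,\qquad g_i=H_n-f+\langle a_i,x\rangle+\alpha_i.$$

Each $F_i$ is strongly convex and $x-\mathcal T^{(i)}(x)=\nabla F_i(x)/(L+\Lambda)$, so Assumptions 1 and 2 hold. Two stationary active pieces would have the same $a_i$ and $\alpha_i$, so Assumption 3 holds as well.

With the parameters (14), Theorem 4.1(ii) shows that sPDCA$_e$ converges R-linearly to a local minimizer for almost every $x^0$. No further nondegeneracy hypothesis is needed.

## 7 Conclusions

Extrapolation in the proximal DCA affects the kind of point that is reached as well as the speed. Above an explicit threshold, the iterates overshoot their limit and so meet the pieces that an ε-active set is designed to supply. For quadratic and polyhedral data with a stable active face, this gives d-stationarity from every start and is compatible with acceleration. For curved pieces, it gives d-stationarity from almost every start under a second sharp condition. Our results do not cover restarted weights, as used in the experiments of [21], or a nonsmooth $H_n$ combined with nonquadratic data.
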